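# Exactly When Double Rounding Is Correct: Complete Rules for Binary Formats and the Complexity of Rounding Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A number library can support a narrow format by computing in a wide one and rounding again, provided that the first rounding never changes the outcome of the second. Saiki, Zorn, Richey, and Tatlock recently gave sufficient conditions for this over a family of binary fixed- and floating-point formats. Their conditions are not necessary. They reject, for example, truncating to binary32 and then to bfloat16.

We give necessary and sufficient conditions for the whole family. They are explicit in the formats' parameters, and cover all 49 pairings of seven rounding modes with arbitrary results for overflow and special values. We then show that equivalence of two arbitrary *chains* of roundings over this family is decidable in polynomial time, on all inputs or on the values of a given input format. In contrast, deciding whether a chain equals its final rounding is coNP-complete when binary and decimal fixed-point formats are mixed. As a case study, we obtain exact conditions on round-to-odd intermediates for posits of at least five bits and, under mild range assumptions, for formats that flush to zero.

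## 1 Introduction

Low-precision arithmetic is often simulated in two steps: a kernel produces a result in a wide format, and a conversion rounds it to the target. Compilers and accelerators lengthen this sequence as values move between accumulators, registers, and storage. A developer who needs bit-exact results must know which of these roundings can be observed.

The most general answer we know is due to Saiki et al. [15]. They describe binary fixed- and floating-point formats by one abstract format $\mathcal A$. Extending work on round to odd [2, 8], they give containment conditions under which six pairings of rounding modes are correct, and counterexamples for ten other pairings.

Three questions remain. First, a pair of formats that fails their conditions may still round correctly, so their rules cannot settle every case. Second, they certify a longer chain only when its adjacent pairs are correct. Third, they leave posits and flush-to-zero as future work.

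We address these questions by studying the *cuts* of a rounding, the places on the real line where its result changes. A double rounding can be correct only if the intermediate rounding has every cut of the final one. This principle is elementary, and versions of it are familiar [3, 8]. Our work lies in solving the resulting containment problem exactly and in following cuts through a chain.

Our contributions are these:

- We give **complete rules for double rounding** between any two instances of $\mathcal A$, under any two of seven modes, including overflow and special values (Theorem 5.2).
- We **classify the correct chains** of strictly decreasing precision over pure floating-point or pure fixed-point grids, without overflow, under the five sign-symmetric modes (Theorem 6.1).
- We give a **polynomial-time equivalence test** for arbitrary chains over $\mathcal A$, optionally restricted to an input format (Theorem 6.2).
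- We prove that correctness is **coNP-complete** for chains that mix binary and decimal fixed-point formats (Theorem 6.3).

Section 7 applies the method to posits and flush-to-zero. Sections 8 and 9 discuss limitations and related work. Appendix A contains the proofs.

## 2 Overview

Consider an engineer who simulates bfloat16 with a binary32 kernel, truncating in both steps. The relevant rule of [15] asks that binary32 contain the successor of the largest bfloat16 value. That successor is $2^{128}$, which binary32 lacks, so the rule does not apply. The simulation is nevertheless correct.

The intermediate need not even contain the target. The four-bit format E2M1 has largest value 6. With saturation, rounding a real number to nearest in E2M1 can safely pass through a saturating round-to-odd format whose largest value is 5.5.

Now suppose the engineer rounds to odd at $p+2$ bits, to nearest even at $p+1$ bits, and to nearest even at $p$ bits, with $p\ge2$ and unbounded exponents. Both adjacent pairs are incorrect double roundings. Yet the three steps together round every real number correctly.

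A tool built on sufficient, pairwise conditions must reject all three designs. We develop checks that accept a design exactly when it is correct.

## 3 What is a Rounding?

We recall the model of [15], writing $e$ for its parameter $exp$.

### 3.1 Number Formats

For $p\in\mathbb Z_{\ge1}\cup\{\infty\}$ and $e\in\mathbb Z\cup\{-\infty\}$, define the *grid* and its bounded part by
$$
G(p,e)=\{c\,2^j : c,j\in\mathbb Z,\ |c|<2^p,\ j\ge e\},\qquad
\mathcal A(p,e,b)=G(p,e)\cap[-b,b].
$$
An *instance* of $\mathcal A$ has a positive bound $b\in G(p,e)\cup\{\infty\}$, and has $2\le p<\infty$ if $e=-\infty$. It may also contain some of the special values $\pm\infty$ and NaN.

A *gap* is the interval between adjacent grid values, and $\operatorname{next}(b)$ is the grid value after $b$. Values alternate between even and odd, and zero is even. If $e=-\infty$, the powers of two are even. *Binade* $k$ is the interval $[2^k,2^{k+1}]$.

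To treat one-bit formats uniformly, we put $G(0,e)=\{0\}\cup\{\pm2^e4^j:j\ge0\}$. Two facts follow directly from the definitions.

- **(F1)** In binade $k\ge e$, the grid consists of the multiples of the *quantum* $2^{\max(k-p+1,\,e)}$. If the quantum is less than $2^k$, the even values are its even multiples. If it equals $2^k$, then $2^k$ is odd exactly when $k-e$ is even.
- **(F2)** The even values form $G(p-1,e+1)$. The midpoints of gaps form $G(p+1,e-1)\setminus G(p,e)$.

Containment is decided by Lemma 5.1 of [15]. We restate it with the extra boundary cases that we need, reading $2^{-\infty}$ as 0.

**Lemma 3.1.** *Let $t\in G(p,e)\cup\{\infty\}$ be positive. Then $\mathcal A(p,e,t)\subseteq G(p',e')$ if and only if one of the following holds:*

- *$p'\ge1$, $e\ge e'$, and either $p\le p'$ or $t\le2^{e+p'}$;*
- *$p'=0$, $e-e'$ is a nonnegative even integer, and either $p=0$ or $t=2^e$.*

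### 3.2 Rounding

The seven modes round toward zero (RTZ), away from zero (RAZ), to odd (RTO), to nearest with ties to even or away from zero (RNE, RNA), and toward $+\infty$ or $-\infty$ (RTP, RTN). Each defines a map $\rho$ from $\mathbb R$ onto the grid. The full rounding is
$$
r(x)=\begin{cases}
\sigma(x)&\text{if $x$ is special},\\
\omega(\operatorname{sgn}\rho(x))&\text{if }|\rho(x)|>b,\\
\rho(x)&\text{otherwise},
\end{cases}
$$
where $\sigma$ and $\omega$ take arbitrary values in the format. A *general rounding* is defined in the same way from any nondecreasing $\rho:\mathbb R\to\mathbb R$ with $\rho\circ\rho=\rho$.

On positive inputs, RTP is RAZ and RTN is RTZ. We handle negative inputs through the *mirror image* $x\mapsto-r(-x)$, which exchanges RTP with RTN. Five modes therefore suffice for each sign.

### 3.3 Double Rounding

A *chain* is a composition $r_1\circ\dots\circ r_n$ of roundings, its *stages*. Thus $r_n$ is applied first, and $r_1$ is the *target*. The chain is *correct* if it equals $r_1$. A double rounding is the case $n=2$. Subscripts on parameters indicate their stage, and $rm_i$ is the mode of stage $i$.

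## 4 Unifying Rounding Modes

For each real $t$, introduce a *cut* $t^-$ immediately to its left and a cut $t^+$ immediately to its right, so that $t^-<t<t^+$. We call $t$ the *location* of the cut and the superscript its *side*. A cut $\kappa$ lies *inside* an interval if $x<\kappa<y$ for two points $x,y$ of the interval. The positive cuts are $0^+$ and those with positive location.

On a closed gap $[a,a']$, the map $\rho$ switches from $a$ to $a'$ at a single cut, the *cut of the gap*. Choosing a mode amounts to choosing this cut (Table 1). By (F2), its location lies in $G(p+d,e-d)$, where $d$ is the *shift* of the mode.

**Table 1.** The cut of a gap $[a,a']$ with $a\ge0$ and midpoint $m$.

| | RTZ | RAZ | RTO | RNE | RNA |
|---|---|---|---|---|---|
| $a$ even | $(a')^-$ | $a^+$ | $a^+$ | $m^+$ | $m^-$ |
| $a$ odd | $(a')^-$ | $a^+$ | $(a')^-$ | $m^-$ | $m^-$ |
| shift $d$ | $0$ | $0$ | $-1$ | $1$ | $1$ |

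The *cells* of a general rounding are its two overflow rays and the intervals $\rho^{-1}(y)$ with $|y|\le b$. The rounding *offers* the cuts that lie inside no cell. It *requires* a cut $\kappa$ if it is nonconstant on every interval that has $\kappa$ inside.

For an instance of $\mathcal A$, the two notions differ only through saturation. Put
$$
B=\begin{cases}b&\text{if $b=\infty$ or $\omega(+1)=b$},\\ \operatorname{next}(b)&\text{otherwise},\end{cases}
$$
and call the gaps in $[0,B]$ *live*. We read $\operatorname{next}(\infty)$ as $\infty$.

**Lemma 4.1.** *Among positive cuts, a rounding to an instance of $\mathcal A$ requires the cuts of its live gaps and offers the cuts of its gaps in $[0,\operatorname{next}(b)]$. If $e=-\infty$, it also requires and offers $0^+$. There are no others.*

## 5 Cut Containment and Correct Double Rounding

### 5.1 Cut Containment

The intermediate rounding forgets where in a cell its input lay, so the target must not need that information.

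**Lemma 5.1.** *General roundings satisfy $r_1\circ r_2=r_1$ if and only if:*

1. *every cut required by $r_1$ is offered by $r_2$;*
2. *$r_1\circ\sigma_2=\sigma_1$; and*
3. *each nonempty overflow ray of $r_2$, of sign $s$, contains an $x$ with $r_1(x)=r_1(\omega_2(s))$.*

We call condition 1 *cut containment*.

### 5.2 Complete Rules

For the target $r_1$, let $B$ be as above and let $N$ be the number of live gaps, possibly infinite. Let $\tau$ be the cut of the last live gap and $t$ its location. If $b_1=\infty$, put $\tau=t=\infty$. We use three conditions:
$$
\begin{aligned}
\textsf{Bound}:&\quad b_2=\infty\ \text{ or }\ \tau<\operatorname{next}(b_2),\\
\textsf{Contain}:&\quad \mathcal A(p_1+d_1,\;e_1-d_1,\;t)\subseteq G(p_2+d_2,\;e_2-d_2),\\
\textsf{Same}:&\quad \mathcal A(p_1,e_1,B)=\mathcal A(p_2,e_2,B).
\end{aligned}
$$
Here $\operatorname{next}(b_2)$ is taken in the intermediate grid. Contain is trivial when $t=0$, and is otherwise decided by Lemma 3.1. Same says that $e_1=e_2$ and that either $p_1=p_2$ or $B\le2^{e_1+\min(p_1,p_2)}$.

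**Table 2.** The complete rules. Rows give the intermediate mode and columns the target mode. A comma means "and".

| | RTZ | RAZ | RTO | RNE | RNA |
|---|---|---|---|---|---|
| **RTZ** | Contain | $N=1$, $e_2=-\infty$ | $N\le2$, $e_2=-\infty$ | never | Contain |
| **RAZ** | never | Contain | $N=1$ | $N=1$, $e_2<e_1$ | never |
| **RTO** | Contain | Contain | Contain | Contain | Contain |
| **RNE** | never | $N=1$, $e_2=-\infty$ | $N=1$, $e_2=-\infty$ | Same | never |
| **RNA** | $N=1$, $e_2=e_1+1$ | $N=1$, $e_2=-\infty$ | $N=1$, $e_2=-\infty$ | never | Same |

**Theorem 5.2.** *Let $r_1,r_2$ round to any instances of $\mathcal A$, under any of the seven modes, with any $\sigma_i$ and $\omega_i$. Then $r_1\circ r_2=r_1$ if and only if:*

1. *Bound and the entry of Table 2 hold, both for the pair and for its mirror image;*
2. *$r_1\circ\sigma_2=\sigma_1$; and*
3. *$b_2=\infty$ or $r_1\circ\omega_2=\omega_1$.*

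*Conditions 1 and 3 alone characterize correctness on real inputs.*

Six of the Contain entries sharpen the six rules of [15]. Their bound conditions become exact, their restriction $p_2\ge2$ for RTO followed by RTO disappears, and no inclusion between the sets of special values is needed.

The table also shows that the tie-breaking rule matters. Truncation can serve RNA but can never serve RNE. The entries that mention $N$ concern only targets with at most two positive values, such as the ternary format $\{-1,0,1\}$.

We can now check the first two examples of Section 2.

- IEEE 754 truncation saturates. For bfloat16 this gives $\tau=b_1^-<2^{128}=\operatorname{next}(b_2)$. Contain holds, and $r_1(b_2)=b_1$.
- For $\text{E2M1}=\mathcal A(2,-1,6)$ under saturating RNE, we have $\tau=5^+$. The RTO intermediate $\mathcal A(4,-3,5.5)$ satisfies Bound, Contain reads $\mathcal A(3,-2,5)\subseteq G(3,-2)$, and $r_1(5.5)=6$.

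## 6 Chains of Roundings

In a longer chain, one stage can displace a cut and another can put it back. We first identify when this happens in the simplest setting, and then treat arbitrary chains.

### 6.1 Decreasing Precision

**Theorem 6.1.** *Let $p_1<\dots<p_n$ be integers. Suppose the grids are all $G(p_i,-\infty)$, with $p_1\ge2$, or all $G(\infty,-p_i)$. Let each mode be RTZ, RAZ, RTO, RNE, or RNA. Then $\rho_1\circ\dots\circ\rho_n=\rho_1$ on $\mathbb R$ if and only if every stage $i\ge2$ meets the condition for its mode:*

| $rm_i$ | Condition |
|---|---|
| RTZ | $rm_1\in\{\mathrm{RTZ},\mathrm{RNA}\}$ |
| RAZ | $rm_1=\mathrm{RAZ}$ |
| RTO | $rm_1\notin\{\mathrm{RNE},\mathrm{RNA}\}$ or $p_i\ge p_1+2$ |
| RNA | $rm_1=\mathrm{RAZ}$, $i<n$, and $p_{i+1}=p_i+1$ |
| RNE | $rm_1\in\{\mathrm{RNE},\mathrm{RNA}\}$, $i=2<n$, and $p_3=p_1+2$ |

The first three rows say that stage $i$ would be safe on its own. The last two are the only ways in which an unsafe stage can be repaired. The last row explains the third example of Section 2.

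### 6.2 Deciding Equivalence

Chains in programs are less regular. Their formats may be incomparable, a stage may matter only in its subnormal range, and an overflow may produce a value that is rounded again. Their inputs may also be known to lie in a particular format, for instance through the format inference of [15].

**Theorem 6.2.** *Given two chains of roundings to instances of $\mathcal A$, with any of the seven modes and any $\sigma_i$ and $\omega_i$, one can decide in polynomial time whether they agree on all inputs. The same holds for agreement on the values of a given instance of $\mathcal A$. Integer parameters are written in binary, and a constant $c\,2^j$ is given by the pair $(c,j)$.*

Taking the second chain to be a single rounding gives a complete check for correctness.

The formats can have exponentially or infinitely many binades, so the algorithm cannot visit them all. It uses the fact that a chain changes its behavior only near the binades where the floating quantum of one stage passes the fixed quantum of another. For $n$ stages in total, this leaves $O(n^2)$ gaps to examine.

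### 6.3 Mixing Binary and Decimal

The algorithm depends on the grids being nested within each binade. Adding the other radix of IEEE 754 destroys this property.

**Theorem 6.3.** *Consider chains whose stages round by RTZ or RAZ to unbounded fixed-point formats $2^a\mathbb Z$ or $10^a\mathbb Z$, with each $a\ge0$ written in unary. Deciding whether such a chain is correct on $\mathbb R$ is coNP-complete.*

The proof uses binary roundings to inspect the bits of a decimal value, and decimal roundings to record what they find. No arithmetic operation occurs between the roundings.

## 7 Case Study: Posits and Flush-to-Zero

Lemma 5.1 applies beyond $\mathcal A$. We use it for two cases left open in [15], with an RTO intermediate.

*Posits.* Standard $n$-bit posits [11] have two exponent bits. Rounding never sends a nonzero real to zero, and it saturates at the largest posit. Between adjacent positive posits, the threshold is the $(n+1)$-bit posit obtained by appending a 1 to the smaller one's encoding. A tie goes to the encoding that ends in 0.

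**Corollary 7.1.** *For $n\ge5$, an RTO intermediate $\mathcal A(p,e,b)$ satisfies cut containment for $n$-bit posit rounding if and only if*
$$
p\ge n-2,\qquad e\le9-4n,\qquad b\ge2^{4n-10}.
$$

Suppose that the intermediate saturates on overflow and leaves special values unchanged. For $n\ge5$, binary64 is then a correct intermediate exactly when $n\le55$, and binary32 exactly when $n\le26$.

*Flush-to-zero.* A rounding *flushes* if it returns 0 whenever $|x|<\lambda$, where $\lambda=2^{e+p-1}$, and is otherwise unchanged.

**Corollary 7.2.** *Let both formats have finite $e_i$ and finite $p_i\ge2$, with $b_1\ge2\lambda_1$ and $b_2\ge\lambda_2$, and let $rm_2=\mathrm{RTO}$. For positive cuts:*

1. *If only the target flushes, cut containment is still equivalent to Bound and Contain.*
2. *If the intermediate flushes, cut containment holds if and only if Bound holds, $p_2\ge p_1+d_1+1$, and the target requires no positive cut below $\lambda_2^-$. When both flush, the last condition is $\lambda_2\le\lambda_1$.*

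*Negative cuts are handled by the mirror image.*

## 8 Limitations and Future Work

Our proofs are on paper. Unlike those of [15], they have not been mechanized, and we have not implemented the algorithm. We inherit a model with one zero, one NaN, no exception flags, and deterministic modes.

Our completeness results concern all inputs, or all values of an input format. A rejected double rounding can still be harmless for a particular operation whose exact results avoid the failing inputs.

Theorem 6.3 uses directed modes. We do not know the complexity of mixed-radix chains in which every stage rounds to nearest.

## 9 Related Work

*Double rounding.* The closest work is that of Saiki et al. [15]. The abstract format, its containment test, and the composition conditions on $\sigma$ and $\omega$ are theirs. Brent and Zimmermann [3] explain the correctness of directed double rounding by the refinement of rounding boundaries. Lemma 5.1 formalizes that idea for monotone roundings, a viewpoint developed by Kulisch and Miranker [6], and we do not claim it as a new principle. Russinoff [14] proves composition identities for unbounded exponents. The fact that RNA needs only one truncated extra bit is also standard in hardware design. What Theorem 5.2 adds is the exact condition for every pair of formats and modes.

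*Round to odd.* Boldo and Melquiond [2] prove that two extra bits suffice before rounding to nearest. Lim and Nagarakatte [8] use this property, together with intervals of reals that round alike, to build math libraries. Park et al. [10] use it for dot products.

*Particular operations.* Figueroa [4], Roux [12], Rump [13], and FloatLib [5] give precision conditions that make double rounding harmless for basic operations on narrow operands. These results restrict the inputs by an operation and are complementary to ours.

*Chains and decision procedures.* Matula [9] studies compound conversions between radices. Lee [7] makes multistep rounding correct by passing extra information between the steps. Vinayakumar [16] decides equivalence for a family of block-scaled dot products, and Baier et al. [1] study the complexity of iterating linear maps with rounding. We know of no earlier counterpart to Theorem 6.2 or Theorem 6.3 for chains that consist of roundings alone.

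## 10 Conclusion

For the binary formats described by $\mathcal A$, correct double rounding has an exact description in terms of the formats' parameters, and equivalence of whole chains is decidable in polynomial time. A tool can therefore tell exactly whether dropping or inserting a rounding changes the function that such a chain computes. Unless P = NP, no polynomial-time check can do the same for chains that mix binary and decimal formats.

## Appendix A. Proofs

Throughout, $G_i$ is the grid of stage $i$, and gaps are closed intervals.

### A.1 Format and Cut Containment

**Proof of Lemma 3.1.** Let $p'\ge1$. The condition is sufficient because a multiple of $2^e$ of magnitude at most $2^{e+p'}$ has at most $p'$ significant bits.

For necessity, take $j=e$, or a sufficiently negative $j$ if $e=-\infty$. If $e<e'$, then $2^j$ violates containment. If $p>p'$ and $t>2^{e+p'}$, then $(2^{p'}+1)2^j$ does.

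Now let $p'=0$. Unless $p=0$ or $t=2^e$, the left side contains two consecutive powers of two, and $G(0,e')$ does not. In those two cases, containment is equivalent to $2^e\in G(0,e')$. ∎

**Proof of Lemma 4.1.** Every positive cut lies inside exactly one gap, except for $0^+$ when $e=-\infty$. In that exceptional case, all small positive inputs round to positive values, so $0^+$ is required and offered.

On a gap in $[0,\operatorname{next}(b)]$, the cell changes exactly at the cut of the gap. The result also changes there, unless the gap is $[b,\operatorname{next}(b)]$ and $\omega(+1)=b$. All later gaps lie in the overflow ray. ∎

**Proof of Lemma 5.1.** If no cut required by $r_1$ lies inside an interval, then $r_1$ is locally constant on that interval, and hence constant. The converse holds by definition. Condition 1 therefore says that $r_1$ is constant on every cell of $r_2$. This is necessary, since $r_1\circ r_2$ is constant on those cells.

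Assume condition 1. If a real $x$ does not overflow in $r_2$, then $x$ and $r_2(x)$ share a cell, because $\rho_2\circ\rho_2=\rho_2$. Hence $r_1(r_2(x))=r_1(x)$. On an overflow ray both sides are constant, and they agree exactly when condition 3 holds. On special values the identity is condition 2. ∎

### A.2 Correct Double Rounding

**Proof of Theorem 5.2.** We show that containment of positive cuts is equivalent to Bound together with the table entry. Mirroring then handles negative cuts.

The remaining conditions follow from Lemma 5.1 and its proof. Indeed, if $b_2<\infty$, Bound forces $b_1<\infty$. The constant value of $r_1$ on the overflow ray of $r_2$ with sign $s$ is then $\omega_1(s)$.

By Lemma 4.1, $r_2$ offers precisely those positive cuts of the unbounded rounding $\rho_2$ that lie below $\operatorname{next}(b_2)$. Bound says that all required cuts lie in this range. It remains to decide when every required cut is a cut of $\rho_2$.

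We use the target's first few cuts. If $e_1$ is finite, put $u=2^{e_1}$. The first two positive grid values are $u$ and $2u$, so the cuts of the first gaps are, in order,
$$
\begin{array}{ll}
\text{RTZ: } u^-,\ (2u)^-; &\qquad \text{RAZ: } 0^+,\ u^+;\\[2pt]
\text{RTO: } 0^+,\ (2u)^-,\ (2u)^+; &\qquad \text{RNE: } (u/2)^+,\ (3u/2)^-.
\end{array}\tag{1}
$$
If $e_1=-\infty$, then $N=\infty$. In that case, all the cuts listed for RTZ, RAZ, and RTO are required for every sufficiently small power of two $u$, and RNE requires cuts of both sides at positive locations. In either case, RNA requires a cut of side $-$.

*The Contain entries.* At positive locations, RTZ offers side $-$ at every grid value, RAZ offers side $+$ at every grid value, and RTO offers both sides at every even value. In each Contain entry the sides are therefore compatible. What remains is that the required locations lie in $H=G(p_2+d_2,e_2-d_2)$.

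For an RTZ, RAZ, or RTO target, the required positive locations are exactly the positive values of $\mathcal A(p_1+d_1,e_1-d_1,t)$.

For a nearest target, they are the midpoints up to $t$. The set $\mathcal A(p_1+1,e_1-1,t)$ additionally contains the values $y\in G_1$ with $0<y<t$. Such a $y$ arises from the next midpoint by clearing its last nonzero bit. That midpoint has at least two nonzero bits, so if it belongs to $H$, then $y$ does too. The condition on locations is thus equivalent to Contain for every target mode.

Finally, RAZ and RTO always offer $0^+$. An RTZ or RNA target requires $0^+$ only if $e_1=-\infty$. Contain then forces $e_2=-\infty$, so RTZ offers it as well.

*The rest of row RTZ.* No cut of side $+$ is offered, except for $0^+$ when $e_2=-\infty$. By (1), an RNE target always fails. An RAZ target needs $e_2=-\infty$ and $N=1$, and an RTO target needs $e_2=-\infty$ and $N\le2$. These conditions suffice, since $2u\in G_2$ when $e_2=-\infty$.

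*The rest of row RAZ.* Only side $+$ is offered, so RTZ and RNA targets fail. By (1), RTO and RNE targets need $N=1$. The single cut of an RTO target is then $0^+$, which is offered. The single cut of an RNE target is $(u/2)^+$, which is offered exactly when $e_2<e_1$.

*Nearest intermediate, with an RTZ, RAZ, or RTO target.* If $e_2=-\infty$, then $\rho_2$ offers $0^+$ and no cut located at a power of two. If $e_2$ is finite, it does not offer $0^+$, and it offers exactly one cut at a power of two. That cut is $(2^{e_2-1})^+$ for RNE and $(2^{e_2-1})^-$ for RNA.

By (1), RAZ and RTO targets are served exactly when $e_2=-\infty$ and $N=1$. An RTZ target is served exactly when $N=1$, the intermediate is RNA, and $2^{e_2-1}=u$.

*Nearest intermediate and nearest target.* Every gap has the form $[c\,2^j,(c+1)2^j]$, so it is determined by its midpoint $(2c+1)2^{j-1}$. The required midpoints are therefore midpoints of $G_2$ exactly when every live gap is a gap of $G_2$. This is Same.

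Under Same we have $e_1=e_2$, and the two grids assign the same parities on $[0,B]$. Equal modes then give equal cuts. Different modes fail, because some live gap has an even lower endpoint, and RNE and RNA choose opposite sides there. ∎

### A.3 Chains over Binary Formats

For a positive cut $\kappa$, define the *pullback* $\rho^*(\kappa)$ to be the cut of the gap of $\rho$ that has $\kappa$ inside. If $e=-\infty$, put $\rho^*(0^+)=0^+$. Then
$$
\rho(x)>\kappa\iff x>\rho^*(\kappa).\tag{2}
$$
We pull a cut back through a chain one stage at a time, beginning with the stage applied last.

**Proof of Theorem 6.1.** The chain is nondecreasing, symmetric about zero, maps into $G_1$, and fixes $G_1$. Let $\kappa_1=y^s$ be the cut of a positive gap of $\rho_1$, and put $\kappa_i=\rho_i^*(\kappa_{i-1})$. By (2), the chain is correct exactly when $\kappa_n=\kappa_1$ for every such gap.

For $i\ge2$, let $I_i$ be the gap of $G_i$ with $\kappa_1$ inside, and let $\mu_i$ be its cut. Since $y\in G_i$, the point $y$ is an endpoint of $I_i$. The gap $I_{i+1}$ is contained in the half of $I_i$ next to $y$, with equality exactly when $p_{i+1}=p_i+1$.

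The grids are nested, so $\kappa_{i-1},\kappa_i,\dots,\kappa_n$ all lie inside one gap of $G_i$. If $\kappa_n=\kappa_1$, this gap is $I_i$, and hence $\kappa_i=\mu_i$. It follows that $\kappa_n=\kappa_1$ if and only if $\mu_n=\kappa_1$ and $\mu_i$ lies inside $I_{i+1}$ for $2\le i<n$.

By Table 1, this says that every $i\ge2$ satisfies one of two alternatives.

1. $\mu_i=\kappa_1$. This happens for RTZ when $s=-$, for RAZ when $s=+$, and for RTO when $y$ is even in $G_i$.
2. $i<n$, $p_{i+1}=p_i+1$, and $\mu_i$ is the midpoint cut on the side facing $y$. The last condition holds for RNA when $s=+$, and for RNE when $y$ is odd in $G_i$.

The value $y$ is odd in $G_i$ exactly when $rm_1$ is a nearest mode and $p_i=p_1+1$. As the target gap varies, $s$ is always $-$ for RTZ and RNA, is always $+$ for RAZ, and takes both values for RTO and RNE. Substituting these facts gives the stated conditions. ∎

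For Theorem 6.2, we first consider two chains $\Phi,\Psi$ of unbounded roundings $\rho_i$ on nonnegative inputs.

The range of $\Phi$ is the nonnegative part of $G_\Phi=G(\min p_i,\max e_i)$, and $\Phi$ fixes these values. To see this, take a binade $k\ge\max e_i$. Each stage maps the binade into itself, and the stage with the largest quantum produces a value that belongs to every grid. Below $2^{\max e_i}$, the stage with the largest $e_i$ produces $0$ or $2^{\max e_i}$, which again belongs to every grid. Thus $\Phi$ has exactly one cut in each gap of $G_\Phi$. The same holds for $\Psi$.

Let $E$ be the largest $e_i$ in either chain. The *leading gaps* of a binade $k\ge E$ are the first two gaps of $G_\Phi$ and the first two gaps of $G_\Psi$ in that binade. If a grid has only one gap there, we take that gap.

**Lemma A.1.** *If $\Phi$ and $\Psi$ differ at a point $x$ of a binade $k\ge E$, they differ at some $x'\le x$ in a leading gap of that binade.*

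*Proof.* Let $h$ be the largest quantum of any stage in this binade. If $h\ge2^{k-1}$, the leading gaps cover the binade. Otherwise, by (F1), translation by $2h$ within the binade preserves every stage's grid and parities. Both chains commute with this translation, so we can move $x$ down into $[2^k,2^k+2h]$. ∎

For finite $E$, let
$$
Z=\{E\}\cup\{p_i+e_j-c : c\in\{0,1,2\}\},
$$
where $i,j$ range over the stages of both chains with $p_i$ and $e_j$ finite. Call $k\ge E$ a *test binade* if $0\le k-z\le4$ for some $z\in Z$.

**Lemma A.2.** *Suppose $E$ is finite and $k\ge E$ is not a test binade. Then $k-4>E$, and if $\Phi$ and $\Psi$ agree on binades $k-4$ and $k-2$, they agree on binade $k$.*

*Proof.* None of $k-4,\dots,k$ lies in $Z$. Since $E\in Z$, we get $k-4>E$.

Let $\ell$ range over $K=\{k-4,k-2,k\}$. By the choice of $Z$, each finite difference $(\ell-p_i+1)-e_j$ has constant sign and absolute value at least 2 on $K$. This has two consequences for the quanta $h_i$ in binade $\ell$:

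- Each $h_i$ is either constant on $K$ or proportional to $2^\ell$ on $K$.
- Which of $h_i\le h_j$, $h_i=2h_j$, and $h_i\ge4h_j$ holds is independent of $\ell$.

Call a stage of $\Phi$ *active* if its quantum exceeds that of every stage applied before it. Inactive stages leave their inputs unchanged, and the active stages are the same for all $\ell\in K$. List their quanta as $\eta_1>\dots>\eta_m$, from the last applied to the first. Then $\eta_1$ is the quantum of $G_\Phi$.

We compute the cut of $\Phi$ in the first or second gap of the binade by pulling back through the active stages. At step $j$ we have the cut of a gap $[a_j,a_j+\eta_j]$, located at
$$
t_j=a_j+\theta_j\eta_j,\qquad \theta_j\in\{0,\tfrac12,1\}.
$$
Both $\theta_j$ and the side are determined by the mode and the parity of $a_j$. We claim that this parity is independent of $\ell$.

Initially, $a_1$ is $2^\ell$ or $2^\ell+\eta_1$. Since $\ell>E$, we have $\eta_1=2^\ell$ exactly when that stage has precision 1. The claim for $j=1$ follows from (F1), because the elements of $K$ are congruent modulo 2.

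Next, $t_j$ is a multiple of $\eta_{j+1}$. It is an odd multiple exactly when $\theta_j=\frac12$ and $\eta_j=2\eta_{j+1}$. Also, $a_{j+1}=t_j$ if the side is $+$, and $a_{j+1}=t_j-\eta_{j+1}$ if it is $-$. Since $\eta_{j+1}<2^\ell$, (F1) gives the claim for $j+1$.

Consequently, the cut of $\Phi$ has a fixed side, and its location is a fixed linear combination of $2^\ell,\eta_1,\dots,\eta_m$. Both this location and $\eta_1$ are affine functions of $2^\ell$ on $K$. The same holds for $\Psi$.

Affine functions that agree at two points are equal. Agreement on binades $k-4$ and $k-2$ therefore gives the two chains the same leading gaps in binade $k$, with the same cuts. Lemma A.1 completes the proof. ∎

**Proof of Theorem 6.2.** To restrict the inputs to an instance $F_0$, begin both chains with a rounding whose range is exactly $F_0$. For example, use RTZ, fix the special values of $F_0$, and send overflows and other special values to 0. It therefore suffices to decide agreement on all inputs.

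We evaluate both chains directly at zero and at the special values, and treat negative inputs by mirroring. Consider positive inputs. Let $\Phi,\Psi$ be the two chains with their bounds ignored, and let $n$ be the total number of stages.

*Comparison with a constant.* By (2), the set $\Phi^{-1}(y)$ for $y>0$ is the interval between the pullbacks of $y^-$ and $y^+$. For $y=0$, it consists of the inputs below the pullback of $0^+$. For negative or special $y$, it is empty. We can thus decide whether $\Phi$, or $\Psi$, equals a given constant on an interval bounded by given cuts.

We can also compare $\Phi$ with $\Psi$ on any such subinterval of a gap of $G_\Phi$ or $G_\Psi$, because one of them is constant on each side of its cut in that gap.

*Overflow.* For each bounded stage $i$, pull $b_i^+$ back through that stage and all stages applied before it. These at most $n$ cuts divide the positive reals into intervals.

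On each interval, each chain either has no overflow or has a fixed first overflowing stage $i$. In the former case it equals its unbounded version. In the latter it is constant, and we find its value by running the remaining stages on $\omega_i(+1)$. Comparison with a constant settles every interval except the initial interval $I$ on which neither chain overflows. If $I$ is empty, we are done.

*The interval $I$.* If $E=-\infty$, all stages commute with multiplication by 2. Agreement on $I$ is then equivalent to agreement of $\Phi$ and $\Psi$ on binade 0. By Lemma A.1, we need only check its leading gaps.

If $E$ is finite, we compare $\Phi$ and $\Psi$ on the intersection of $I$ with each of the following:

- the interval $[0,2^E]$, which is a gap of $G_\Phi$ or $G_\Psi$;
- the $O(n^2)$ leading gaps of the test binades.

Suppose the chains differ at some $x\in I$ with $x>2^E$. Repeated use of Lemma A.2, followed by Lemma A.1, gives a disagreement at some $x'\le x$ in a leading gap of a test binade. Since $I$ is an initial interval, $x'\in I$. The comparisons therefore detect a disagreement whenever one exists.

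*Cost.* The algorithm performs polynomially many roundings, pullbacks, and comparisons. We store a dyadic number by the positions at which the runs of its binary expansion begin and end, with those positions written in binary.

A rounding or pullback truncates an expansion, tests a parity or tie, and adds or subtracts at most two powers of two. It takes polynomial time in this representation and creates $O(1)$ new runs. Every number we use arises by $O(n)$ such steps from an input constant or an endpoint of a tested gap. The number of runs and the bit lengths of their positions therefore remain polynomial. ∎

### A.4 Chains over Binary and Decimal Formats

**Proof of Theorem 6.3.** By symmetry we consider only nonnegative inputs. Write $\downarrow q$ and $\uparrow q$ for rounding down and up to a multiple of $q$. In this proof, we list stages in the order in which they are applied.

*Membership.* Let $a$ be the largest exponent in the chain. Every stage commutes with translation by $10^a$ and is constant between consecutive integers. An incorrect chain therefore fails at some multiple of $1/2$ in $[0,10^a]$. This is a certificate of polynomial size.

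*Parameters.* For hardness, take a 3-CNF formula with variables $z_1,\dots,z_v$ and $m\ge1$ clauses. Put $\beta=m+2v+1$ and $\gamma=\beta+m+1$, and define
$$
\delta=10^\beta,\qquad \Delta=10\delta,\qquad Q=10^\gamma,\qquad g_i=2^\gamma16^{i-1},\qquad M=32g_v.
$$
Let $u_i$ be the power of ten in $[g_i,10g_i)$. We have
$$
M=2^{\beta+m+4v+2}\le8^\beta<\delta,\qquad m\Delta<10^m\Delta=Q.
$$
In particular, $16g_i<\delta$ and $u_i$ divides $\delta$.

*Literals.* Define two *probes* for each variable:
$$
P_i=(\downarrow g_i,\ \uparrow16g_i,\ \downarrow\delta),\qquad
\bar P_i=(\downarrow16g_i,\ \uparrow u_i,\ \downarrow\delta).
$$
Let $y\ge0$ be a multiple of $\delta$, and put $c=y\bmod16g_i$. The first two stages of $P_i$ produce $y-c$ if $c<g_i$, and $y-c+16g_i$ otherwise. The first two stages of $\bar P_i$ produce $y-u_i\lfloor c/u_i\rfloor$.

Each probe therefore returns $y$ or $y-\delta$. In the latter case we say that it *fires*. We have
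$$
P_i\text{ fires}\iff0<c<g_i,\qquad \bar P_i\text{ fires}\iff c\ge u_i.\tag{3}
$$
Since $u_i\ge g_i$, the two probes never both fire on the same $y$. We use $P_i$ for the literal $z_i$ and $\bar P_i$ for $\neg z_i$.

*Clauses.* The *block* of a clause consists of $\uparrow M$, then $\uparrow\delta$, then its three probes, and finally $\uparrow\Delta$.

Let its input $w$ be a multiple of $\Delta$. The first two stages produce $w$ if $M\mid w$, and $w+\delta$ otherwise. After the probes, the value is a multiple of $\delta$ in $[w-3\delta,\,w+\delta]$. Hence the block returns $w+\Delta$ if $M\nmid w$ and none of its probes fires on $w+\delta$. In every other case it returns $w$.

*The chain.* The whole chain consists of $\downarrow Q$, the $m$ blocks, $\downarrow M$, and $\downarrow Q$. It has polynomial size. Let $x$ be the result of its first stage. The chain is correct on a given input exactly when it returns $x$. There are three cases.

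- If $M\mid x$, every block fixes $x$, and the chain returns $x$.
- If some block does not fix $x$, the value after all the blocks lies in $[x+\Delta,\,x+m\Delta]$. After $\downarrow M$ it lies in $(x,x+Q)$, so the chain returns $x$.
- If $M\nmid x$ and every block fixes $x$, then $\downarrow M$ lowers the value, and the chain returns less than $x$.

Thus the chain is incorrect exactly when there is a multiple $x\ge0$ of $Q$ such that $M\nmid x$ and every clause has a probe that fires on $x+\delta$.

Given such an $x$, set $z_i$ to true exactly when $P_i$ fires on $x+\delta$. Opposite probes never both fire, so this assignment satisfies the formula.

Conversely, take a satisfying assignment. Since $Q=2^\gamma5^\gamma$ and $5^\gamma$ is odd, the residues modulo $M$ of the multiples of $Q$ are all the multiples of $2^\gamma$. We may therefore choose $x$ so that $y=x+\delta$ has any prescribed bits in positions $\gamma,\dots,\gamma+4v$.

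Set the four bits of weights $g_i,2g_i,4g_i,8g_i$ to zeros if $z_i$ is true, and to ones otherwise. The two choices of the remaining top bit give different residues of $x$ modulo $M$, so choose it with $M\nmid x$.

Since $\beta<\gamma$, the number $y$ is an odd multiple of $2^\beta$, and so $y\bmod16g_i\ne0$. If $z_i$ is true, this residue is less than $g_i$, and $P_i$ fires by (3). If $z_i$ is false, it is at least $15g_i>u_i$, and $\bar P_i$ fires. Every clause therefore has a firing probe.

The chain is thus correct if and only if the formula is unsatisfiable. ∎

### A.5 Posits and Flush-to-Zero

**Proof of Corollary 7.1.** Both roundings are symmetric, so we consider positive cuts. The required ones are $0^+$, which RTO always offers, and one cut at each threshold.

The encoding of a threshold has a sign bit, a regime run of length $j\in[1,n-2]$, a terminating bit, and $n-1-j$ further bits ending in 1. All such encodings occur. The value is $2^{4R+X}(1+f)$, where $R$ is $-j$ or $j-1$, $X$ is the two-bit exponent padded with zeros, and $f$ is the fraction.

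- If $j\le n-4$, the threshold has $n-2-j$ significant bits. Its last bit has weight at least $2^{3-n-3j}\ge2^{15-4n}$.
- If $j=n-3$, it is a power of two that is at least $2^{13-4n}$.
- If $j=n-2$, it is $2^{10-4n}$ or $2^{4n-10}$.

The greatest number of significant bits is $n-3\ge2$, and the least weight of a last bit is $2^{10-4n}$. Hence all thresholds lie in $G(p-1,e+1)$ exactly when $p\ge n-2$ and $e\le9-4n$.

At the largest threshold the tie goes down, so the last required cut is $(2^{4n-10})^+$. Given the other two conditions, it lies below $\operatorname{next}(b)$ exactly when $b\ge2^{4n-10}$. ∎

**Proof of Corollary 7.2.** Flushing gives a general rounding. It replaces the cuts of the gaps in $[0,\lambda]$ by the single cut $\lambda^-$, and keeps the other positive cuts.

Whether or not the target flushes, its required locations lie in $G(p_1+d_1,e_1-d_1)$, and its last cut is $\tau$. Since $b_1\ge2\lambda_1$, one required location has exactly $p_1+d_1$ significant bits, the last of weight $2^{e_1-d_1}$. We may take $\lambda_1$ if $p_1+d_1=1$, and $\lambda_1+2^{e_1-d_1}$ otherwise.

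For part 1, this location lies in $G(p_2-1,e_2+1)$ only if all of $G(p_1+d_1,e_1-d_1)$ does. Contain is therefore necessary. It is sufficient together with Bound, because every required location is at most $t$ and RTO offers both sides. Bound is necessary as before.

For part 2, a flushing RTO intermediate offers exactly the cuts below $\operatorname{next}(b_2)$ whose locations are at least $\lambda_2$ and have at most $p_2-1$ significant bits. Applying these three constraints to the required cuts gives the three stated conditions. If the target also flushes, its first positive required cut is $\lambda_1^-$. ∎
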